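\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oD}{\overline{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
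\DeclareMathOperator{\Sel}{\mathbf{Sel}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title[Depth of Selections]{Sharp Bounds for the Half-Space Depth of Selections of Random Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $Y$ be a random compact convex set in $\R^d$, $d\ge2$, on a complete non-atomic probability space. Suppose that a point is an attainable median in every one-dimensional projection of $Y$. How central can a single selection make it? We show that if $Y$ meets every closed half-space containing $m$ with probability at least $\alpha$, then the supremum over selections of the half-space depth of $m$ is at least $\alpha/d$. The factor $d$ is optimal for every $\alpha\in(0,1)$, so the answer for medians is $1/(2d)$. For $\alpha\le d/(d+1)$ the bound persists under integrable moment restrictions, provided each half-space can be given probability $\alpha$ by a restricted selection. At the median level the loss is of order $d$ even for random axis-parallel boxes. Moving the point need not help: for $\alpha$ arbitrarily close to one, there are such convex $Y$ for which no selection has any point of depth above $10/d$.
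\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Consider a random compact convex set $Y\subset\R^d$, regarded as a coarse observation of a latent random vector. The candidates for that vector form the set $\Sel(Y)$ of measurable selections. If $Y$ is integrably bounded, their means are determined by the random intervals $\ip{u}{Y}:=\{\ip{u}{x}:x\in Y\}$. Indeed, the Aumann expectation satisfies
\begin{equation}\label{eq:aumann}
\kappa\in\E[Y]\quad\Longleftrightarrow\quad \ip{u}{\kappa}\in\E[\ip{u}{Y}]\ \text{ for every }u\in\Sph;
\end{equation}
see \cite{Aumann,Molchanov}. The right-hand side allows a different selection in each direction, and the left-hand side supplies one that works for all of them.

Beresteanu and Moosavi Ramezanzadeh \cite{BR} describe the attainable medians and quantiles of a random interval, and its attainable means under a median restriction. They pass to $\R^d$ through \emph{random cubes}, that is, products of random intervals. Their work leads one to ask what remains of \eqref{eq:aumann} for medians. \emph{If $\ip{u}{m}$ is a median of some selection of $\ip{u}{Y}$ for every $u$, how close can one selection of $Y$ come to having $m$ as a median in all directions?}

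Closeness is measured by the half-space depth of Tukey \cite{Tukey},
\[
D(m;y):=\inf_{u\in\Sph}\PP(y\in m+H_u),\qquad H_u:=\{x:\ip{u}{x}\ge0\}.
\]
It is at least $\frac12$ exactly when $\ip{u}{m}$ is a median of $\ip{u}{y}$ for all $u$. For a nonempty set $\cS\subseteq\Sel(Y)$, define the \emph{attainable depth} and the \emph{directional bound} by
\begin{equation}\label{eq:two-depths}
D(m;\cS):=\sup_{y\in\cS}\,\inf_{u}\,\PP(y\in m+H_u),\qquad
\oD(m;\cS):=\inf_{u}\,\sup_{y\in\cS}\,\PP(y\in m+H_u).
\end{equation}
We write $D(m;Y)$ and $\oD(m;Y)$ when $\cS=\Sel(Y)$. The theory of random intervals computes $\oD(m;Y)$, whereas $D(m;Y)$ says how central $m$ can be for the latent vector. Clearly $D\le\oD$. We determine how much smaller $D$ can be.

\subsection{Related Literature}

The closest earlier result is due to Mart\'inez-Sandoval and Tamam \cite{MT}. They define the depth of a point with respect to a finite family of convex sets, which is the counting version of $\oD(m;Y)$. Their Proposition~3 shows that it dominates the Tukey depth of every system of representatives. It also gives three segments in the plane for which the two values are $2$ and $1$. No reverse inequality is given there, and we know of no earlier example in which the ratio grows with $d$. The depths for random convex sets in \cite{CLM,GNT} serve a different purpose, namely ranking set-valued observations. Duality for finitely many moments of selections is standard in partial identification \cite{BMM}, and is used for restricted selections in \cite{BR}.

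Our lower bounds adapt two known arguments. One is the repeated removal of Carath\'eodory simplices, which compares the Tukey and Tverberg depths of a point set; see \cite[Section~2]{Schnider}. The other is the use of Rado's centerpoint theorem \cite{Rado} on a set of directions, as in \cite{Small,FH}. Most of the work lies in the matching examples. They use coordinates of widely separated magnitudes, in the spirit of the stretched configurations of \cite{BMN}. The example for cubes also uses random dispersers \cite{Sipser} and the fact, familiar from tropical convexity \cite{DS}, that generic ties form a forest.

\subsection{Our Contribution}

For every random compact convex set on a complete non-atomic space we prove
\begin{equation}\label{eq:main}
\frac1d\,\oD(m;Y)\ \le\ D(m;Y)\ \le\ \oD(m;Y)
\end{equation}
(Theorem~\ref{thm:unrestricted}), and we show that the factor $d$ is optimal at every level in $(0,1)$ (Theorem~\ref{thm:sharp}). For the finite families of \cite{MT} the answer is exact: depth $r$ guarantees representatives of Tukey depth $\lceil r/d\rceil$, and no more. If the values of $Y$ are affine images of a fixed compact convex set $K$, the optimal factor is the smaller of $d$ and the number of extreme points of $K$. Thus segments lose at most a factor $2$, while two-dimensional ellipses can lose the full factor $d$. There are even random ellipses with $\oD(0;Y)$ arbitrarily close to $1$ and $D(z;Y)\le10/d$ at every point $z$. By comparison, every random vector has a point of depth at least $1/(d+1)$.

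For selection sets restricted by finitely many integrable moment conditions, the optimal guarantee is $\min\{\oD/d,\,1/(d+1)\}$ (Theorem~\ref{thm:restricted} and Remark~\ref{rem:restricted-sharp}). This gives a multivariate counterpart of the median-restricted Aumann expectation of \cite{BR}. For integrably bounded $Y$ and $\alpha\le d/(d+1)$, an explicit family of quantile-integral inequalities on the mean is necessary for depth $\alpha$ and sufficient for every depth below $\alpha/d$ (Corollary~\ref{cor:mean}).

One might expect random cubes to behave better, since their selection sets split into one-dimensional ones. Up to a constant they do not. There is a random cube for which the origin is an attainable median in every projection and yet $D(0;Y)\le640/d$ (Theorem~\ref{thm:cubes}). Finally, examining all $k$-dimensional projections instead can still overstate the attainable depth by a factor arbitrarily close to $d/k$ (Proposition~\ref{prop:k}).

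\subsection{Notation and preliminaries}

The probability space $(\Omega,\mathcal A,\PP)$ is complete and non-atomic throughout.

\medskip\noindent\textbf{Sets.}
Let $\mathcal K$ be the space of nonempty compact convex subsets of $\R^d$ with the Hausdorff metric, and let $Y:\Omega\to\mathcal K$ be measurable. We write $h_K(u):=\sup_{x\in K}\ip{u}{x}$, with $h_\emptyset=-\infty$, and $\|K\|:=\max_{x\in K}\|x\|$. The set $Y$ is \emph{integrably bounded} if $\E\|Y\|<\infty$. As in \cite{BR}, a \emph{random cube} is an integrably bounded set $\prod_i[y_{L,i},y_{U,i}]$, whose sides may be unequal or degenerate. The closed unit ball is $\mathbb B$.

\medskip\noindent\textbf{Quantiles and depth.}
The left-continuous quantile function of $X$ is $F_X^{-1}$. We often use that $D(m;y)\le\PP(y\in H)$ for every closed half-space $H\ni m$.

\medskip\noindent\textbf{Classical results.}
Besides Carath\'eodory's theorem and the measurable selection theorem for multifunctions with measurable graph \cite{CV}, we use the following.
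\begin{enumerate}
\item \emph{Rado \cite{Rado}.} For a finite Borel measure $\mu$ on $\R^n$ there is a point such that every closed half-space containing it has measure at least $\mu(\R^n)/(n+1)$.
\item \emph{Dvoretzky--Wald--Wolfowitz \cite{DWW}.} Given integrable random vectors $f_0,\dots,f_n$ and random weights $\theta_j\ge0$ with sum $1$, there is a measurable partition $(A_j)$ of $\Omega$ with $\E[\1_{A_j}f_j]=\E[\theta_jf_j]$ for all $j$.
\item \emph{Fan \cite{Fan}.} Let $\Gamma$ be compact and convex, and let $\mathcal N$ be convex. If $F:\Gamma\times\mathcal N\to\R$ is affine in each variable and upper semicontinuous in the first, then $\max_\Gamma\inf_{\mathcal N}F=\inf_{\mathcal N}\max_\Gamma F$.
\end{enumerate}

\section{Main Results}\label{sec:main}

We first prove the lower bounds on the attainable depth and then construct the extremal sets. In proofs we translate $m$ to the origin.

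\subsection{Benchmark bounds}

Selecting from $Y\cap(m+H_u)$ whenever this set is nonempty gives
\begin{equation}\label{eq:capacity}
\oD(m;Y)=\inf_u\PP\big(Y\cap(m+H_u)\ne\emptyset\big)=\inf_u\PP\big(h_Y(u)\ge\ip{u}{m}\big).
\end{equation}

\begin{proposition}[Attainable medians of projections]\label{prop:benchmark}
We have $\oD(m;Y)\ge\frac12$ if and only if, for every $u$, the number $\ip{u}{m}$ is a median of some selection of $\ip{u}{Y}$.
\end{proposition}

\begin{proof}
If $0$ is a median of a selection of $\ip{u}{Y}$, then $\PP(h_Y(u)\ge0)\ge\frac12$. Conversely, the point of $\ip{u}{Y}$ nearest to $0$ is nonnegative when $h_Y(u)\ge0$ and nonpositive when $h_Y(-u)\ge0$.
\end{proof}

\subsection{Restricted selection sets}

\begin{definition}[Restricted selection set]\label{def:restricted}
Let $g:\R^d\to\R^n$ have upper semicontinuous components, with $\|g\|\le G$ for a continuous $G$ satisfying $\E[\max_YG]<\infty$. Set
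\[
\Sel(Y\mid g):=\{y\in\Sel(Y):\E[g(y)]\ge0\text{ componentwise}\}.
\]
\end{definition}

The choice $g=0$ gives $\Sel(Y)$. For integrably bounded $Y$, the choice $g(x)=(x-\kappa,\kappa-x)$ gives the mean-restricted set $\Sel(Y\mid\kappa)$ of \cite{BR}. Higher moments, medians of coordinates, and lower bounds on the probabilities of closed sets are covered in the same way.

Let $\Gamma_0$ be the set of probability measures on $\mathcal K\times\R^d$ that are concentrated on $\{(K,x):x\in K\}$ and whose first marginal is the law of $Y$. Put
\[
\Gamma_g:=\Big\{\gamma\in\Gamma_0:\int g(x)\,d\gamma\ge0\Big\}.
\]
The set $\Gamma_0$ is convex, tight and weakly closed. On it, $\gamma\mapsto\int G\,d\gamma$ is continuous by uniform integrability, and $\gamma\mapsto\int(g_i-G)\,d\gamma$ is upper semicontinuous. Hence $\Gamma_g$ is convex and weakly compact. It contains the law of $(Y,y)$ for every $y\in\Sel(Y\mid g)$. Its other elements need not be realizable on $\Omega$ with the given $Y$, so we need the following lemma.

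\begin{lemma}[Purification]\label{lem:purify}
Let $\gamma\in\Gamma_0$.
\begin{enumerate}
\item If $f:\R^d\to\R^n$ is Borel and $\|f\|$ is bounded on $Y$ by an integrable random variable, then $\E[f(y)]=\int f(x)\,d\gamma$ for some $y\in\Sel(Y)$.
\item If $\gamma\in\Gamma_g$ and $\eps>0$, there is $y\in\Sel(Y\mid g)$ with $\PP(y\in H_u)\ge\gamma(x\in H_u)-\eps$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (i).} Disintegrate $\gamma$ over its first coordinate and put $b:=\int f(x)\,\gamma(dx\mid Y)$. In finite dimension, the mean of a random vector lies in the convex hull of its values. Hence $b\in\conv f(Y)$ almost surely. Carath\'eodory's theorem and measurable selection give $b=\sum_{j=0}^n\theta_jf(y_j)$, with $y_j\in\Sel(Y)$ and random convex weights $\theta_j$. Take $y:=\sum_j\1_{A_j}y_j$, where $(A_j)$ is the Dvoretzky--Wald--Wolfowitz partition.

\smallskip\noindent\emph{Part (ii).} We use a standard bracketing property and include its proof. Let $\mu$ be a finite Borel measure on a Euclidean space $V$. We claim that there is a finite family of Borel sets such that each $H_v$, $v\in V$, contains a member $C$ with $\mu(H_v\setminus C)\le\eps$.

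The set $V$ serves for $v=0$, and we argue by induction on $\dim V$. Given a unit vector $u$, choose $\delta>0$ with
\[
\mu\{x:0<|\ip{u}{x}|\le\delta\|x\|\}\le\eps/2.
\]
If $\|v-u\|<\delta$, then $\ip{v}{x}$ has the sign of $\ip{u}{x}$ wherever $|\ip{u}{x}|>\delta\|x\|$. For such $v$ we may take $C=\{\ip{u}{x}>\delta\|x\|\}\cup C'$, where $C'\subseteq H_v\cap u^\perp$ belongs to the family for $\mu|_{u^\perp}$ and $\eps/2$. Compactness of the sphere proves the claim.

Apply the claim to the second marginal of $\gamma$. Then apply (i) to the vector formed by $g$ and the indicators of these finitely many sets.
\end{proof}

For a finitely supported probability measure $\nu$ on $\Sph$, define
\[
c_\nu(x):=\nu\{u:\ip{u}{x}\ge0\}.
\]
This function is upper semicontinuous and takes finitely many values.

\begin{proposition}[Dual characterization]\label{prop:dual}
If $\cS=\Sel(Y\mid g)$ is nonempty, then
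\[
D(m;\cS)=\inf_\nu\,\sup_{y\in\cS}\E[c_\nu(y-m)].
\]
In particular, $D(m;Y)=\inf_\nu\E[\max_{x\in Y}c_\nu(x-m)]$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:purify}(ii),
\[
D(0;\cS)=\sup_{\gamma\in\Gamma_g}\inf_\nu\int c_\nu\,d\gamma,
\qquad
\sup_{y\in\cS}\E[c_\nu(y)]=\sup_{\gamma\in\Gamma_g}\int c_\nu\,d\gamma.
\]
The integral is affine in $\nu$, and affine and upper semicontinuous in $\gamma$. Fan's theorem gives the first formula. The second follows by selecting a maximizer of $c_\nu$ on $Y$.
\end{proof}

\subsection{Depth attainability via selections}

\begin{theorem}[Restricted selections]\label{thm:restricted}
If $\cS=\Sel(Y\mid g)$ is nonempty and $\oD(m;\cS)\ge\alpha$, then
\[
D(m;\cS)\ \ge\ \min\Big\{\frac\alpha d,\ \frac1{d+1}\Big\}.
\]
\end{theorem}

\begin{proof}
Fix $\nu$. By Proposition~\ref{prop:dual} it suffices to bound $\sup_{y\in\cS}\E[c_\nu(y)]$ from below. Let $\delta=c_\nu(x_0)$ be the minimum of $c_\nu$ on $\R^d$. We may assume $\delta<1/(d+1)$, so $x_0\neq0$.

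The atoms $u$ of $\nu$ with $\ip{u}{x_0}<0$ have total mass $1-\delta$. Move them along their rays to the hyperplane $V:=\{u:\ip{u}{x_0}=-1\}$, which has dimension $d-1$. Let $u_0\in V$ be the point given by Rado's theorem for the resulting measure. If $\ip{u_0}{x}\ge0$, then $\{u\in V:\ip{u}{x}\ge0\}$ is either $V$ or a closed half-space of $V$ containing $u_0$. Hence $c_\nu(x)\ge(1-\delta)/d$, and so
\[
c_\nu\ \ge\ \delta+\frac{1-(d+1)\delta}{d}\,\1_{H_{u_0}}.
\]
With $\theta:=(d+1)\delta\in[0,1)$, this yields
\[
\sup_{y\in\cS}\E[c_\nu(y)]\ \ge\ \theta\,\frac1{d+1}+(1-\theta)\,\frac\alpha d.\qedhere
\]
\end{proof}

Without restrictions, convexity of $Y$ removes the second term of the minimum. We deduce this from a statement about finite families.

\begin{proposition}[Finite families]\label{prop:finite}
Let $K_1,\dots,K_n\in\mathcal K$, and suppose that every $H_u$ meets at least $r$ of them. There are points $x_j\in K_j$ such that every $H_u$ contains $x_j$ for at least $\lceil r/d\rceil$ indices $j$.
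\end{proposition}

\begin{proof}
If $r\ge1$, separation gives $0\in\conv\bigcup_jK_j$. Let $I$ be an inclusion-minimal index set with $0\in\conv\bigcup_{j\in I}K_j$. Then $|I|\le d+1$, and by convexity there are $x_j\in K_j$ with $0\in\conv\{x_j:j\in I\}$. Every $H_u$ contains one of these points.

We claim that no $H_u$ meets more than $d$ of the sets $K_j$, $j\in I$. Otherwise $|I|=d+1$ and there are $z_j\in K_j\cap H_u$ for all $j\in I$. For $t\in[0,1]$ put
\[
T_t:=\conv\{(1-t)x_j+tz_j:j\in I\}.
\]
By minimality, the origin is never in the convex hull of $d$ of these points. So whenever $0\in T_t$, the set $T_t$ is a $d$-simplex with the origin in its interior. Thus $\{t:0\in T_t\}$ is nonempty, closed and open in $[0,1]$. It follows that the origin is interior to $T_1\subset H_u$, which is impossible.

After the indices in $I$ are removed, every $H_u$ still meets at least $r-d$ sets. The step can therefore be performed $\lceil r/d\rceil$ times. Choose the remaining points arbitrarily.
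\end{proof}

\begin{theorem}[Unrestricted selections]\label{thm:unrestricted}
Every random compact convex set $Y\subset\R^d$ satisfies $D(m;Y)\ge\oD(m;Y)/d$ for all $m$.
\end{theorem}

\begin{proof}
Let $\alpha:=\oD(0;Y)$, and fix $\nu$ and $\eps>0$. Choose $R>0$ with $\PP(\|Y\|>R)\le\eps$, and a finite $\eps/R$-net of $\Sph$. If $\|K\|\le R$ and $K$ meets $H_u$, then $K+\eps\mathbb B$ meets $H_v$ whenever $\|v-u\|\le\eps/R$.

Let $Y_1,Y_2,\dots$ be independent copies of $Y$, and apply the strong law of large numbers at each point of the net. Almost surely, for large $n$, every $H_v$ meets at least $(\alpha-2\eps)n$ of the sets $Y_j+\eps\mathbb B$, $j\le n$. The points from Proposition~\ref{prop:finite} then satisfy $\sum_jc_\nu(x_j)\ge(\alpha-2\eps)n/d$. A second application of the strong law gives
\[
\E\Big[\max_{Y+\eps\mathbb B}c_\nu\Big]\ge\frac{\alpha-2\eps}{d}.
\]
As $\eps\downarrow0$, the maximum decreases to $\max_Yc_\nu$, by compactness and upper semicontinuity. Bounded convergence and Proposition~\ref{prop:dual} finish the proof.
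\end{proof}

\subsection{Bounds on the mean under a depth restriction}

Let $Y$ be integrably bounded. The means compatible with depth $\alpha$ at $m$ form the set
\[
\Theta_\alpha(m):=\{\E[y]:y\in\Sel(Y),\ D(m;y)\ge\alpha\}.
\]
For $\lambda,u\in\Sph$, let $\Delta_{\lambda,u}:=h_Y(\lambda)-h_{Y\cap(m+H_u)}(\lambda)\in[0,\infty]$, and define
\[
\overline\Theta_\alpha(m):=\Big\{\kappa:\ \ip{\lambda}{\kappa}\le\E[h_Y(\lambda)]-\int_0^\alpha F^{-1}_{\Delta_{\lambda,u}}(s)\,ds\ \text{ for all }\lambda,u\in\Sph\Big\}.
\]
For $d=1$ and $\alpha=\frac12$, this is the median-restricted interval of \cite[Proposition~2.7]{BR}.

\begin{corollary}[Depth-restricted Aumann expectation]\label{cor:mean}
If $Y$ is integrably bounded and $0<\alpha\le d/(d+1)$, then
\[
\Theta_\alpha(m)\subseteq\overline\Theta_\alpha(m)\subseteq\Theta_\beta(m)\qquad\text{for every }\beta<\alpha/d.
\]
\end{corollary}

\begin{proof}
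Put $C_u:=\{\E[y]:y\in\Sel(Y),\ \PP(y\in H_u)\ge\alpha\}$. By Lemma~\ref{lem:purify}(i), this is the image of $\Gamma_g$, with $g=\1_{H_u}-\alpha$, under the continuous affine map $\gamma\mapsto\int x\,d\gamma$. So $C_u$ is compact and convex. We claim that
\[
h_{C_u}(\lambda)=\E[h_Y(\lambda)]-\int_0^\alpha F^{-1}_{\Delta_{\lambda,u}}(s)\,ds.
\]
If $\PP(Y\cap H_u\neq\emptyset)<\alpha$, both sides equal $-\infty$. Otherwise we use the rearrangement argument of \cite{BR}. The nonnegative variable $h_Y(\lambda)-\ip{\lambda}{y}$ is at least $\Delta_{\lambda,u}$ on $\{y\in H_u\}$. When that event has probability at least $\alpha$, the mean of this variable is therefore at least the quantile integral. For equality, take an event of probability $\alpha$ on which $\Delta_{\lambda,u}$ is smallest. Maximize $\ip{\lambda}{\cdot}$ over $Y\cap H_u$ on this event, and over $Y$ elsewhere.

Hence $\overline\Theta_\alpha(0)=\bigcap_uC_u\supseteq\Theta_\alpha(0)$. If $\kappa\in\bigcap_uC_u$, then $\cS=\Sel(Y\mid\kappa)$ is nonempty and $\oD(0;\cS)\ge\alpha$. Theorem~\ref{thm:restricted} gives $D(0;\cS)\ge\alpha/d$.
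\end{proof}

Applying the interval formula to each projection uses only the pairs $\lambda=\pm u$. Those pairs alone guarantee no positive depth.

\begin{example}[Projections do not control mean and median jointly]\label{ex:joint}
In $\R^2$, let $Y=\chi e_1+\mathbb B$ with a fair random sign $\chi$, and take $\kappa=e_1$ and $m=e_1+e_2$. Fix a unit vector $u=(a,b)$, where we may assume $a\ge0$. The variable $a+\chi\max\{a,|b|\}$ is a selection of $\ip{u}{Y}=\chi a+[-1,1]$. Its mean is $a=\ip{u}{\kappa}$, and $a+b=\ip{u}{m}$ is one of its medians. However, the only selection of $Y$ with mean $\kappa$ is $y=(\chi+1)e_1$, and $D(m;y)=0$.
\end{example}

\subsection{Sharpness}

The next lemma gives sets that can reach each side of almost any hyperplane through the origin, but can have only one nonnegative coordinate at a time.

\begin{lemma}[Stretched copies of a convex set]\label{lem:stretch}
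Let $K$ be a compact convex set in a Euclidean space, with at least $N\ge2$ extreme points. For every $n$ there are affine images $K_1,\dots,K_n\subset\R^N$ of $K$ with the following properties.
\begin{enumerate}
\item Every point of every $K_j$ has at most one nonnegative coordinate.
\item For each $u\neq0$, we have $h_{K_j}(u)>0$ for all but at most $N-1$ indices $j$.
\item If $J$ is uniform on $\{1,\dots,n\}$ and $y\in K_J$ almost surely, then $D(z;y)\le9/N+2/n$ for every $z\in\R^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose disjoint open neighbourhoods $O_i$ of extreme points $\zeta_1,\dots,\zeta_N$. The point $\zeta_i$ lies outside the compact set $\conv(K\setminus O_i)$. So there is an affine function $\ell_i$ with $\ell_i(\zeta_i)=1$ and $\ell_i\le-1$ on $K\setminus O_i$. At each point of $K$, at most one $\ell_i$ exceeds $-1$. Put $B:=\max_i\max_K|\ell_i|$, $M:=(NB)^2$, and
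\[
K_j:=\big\{\big(M^{ij}\ell_i(\zeta)\big)_{i=1}^N:\zeta\in K\big\}.
\]
Part (i) is immediate.

\smallskip\noindent\emph{Part (ii).}
The convex function $t\mapsto\max_{i:u_i\ne0}(\log_M|u_i|+it)$ has at most $N-1$ breakpoints. For all but at most $N-1$ integers $j$, a single index $i$ therefore attains the maximum on all of $[j-\frac12,j+\frac12]$. Its lead over another index $i'$ is a nonnegative affine function on this interval, with slope at least $1$ in absolute value. The lead at $j$ is thus at least $\frac12$, which means
\[
|u_{i'}|M^{i'j}\le\frac{|u_i|M^{ij}}{NB}.
\]
Choose $\zeta$ with $\sgn(u_i)\ell_i(\zeta)\ge1$. The corresponding $x\in K_j$ satisfies $\ip{u}{x}\ge|u_i|M^{ij}/N>0$.

\smallskip\noindent\emph{Part (iii).}
We may assume $N\ge9$. The events $E_i:=\{y_i>-M^{iJ}\}$ are disjoint, and outside $E_i$ we have $M^{iJ}\le-y_i\le BM^{iJ}$. More than $N/2$ indices satisfy $\PP(E_i)\le2/N$. List them as $i_0<\dots<i_q$, so that $q-1\ge(N-3)/2\ge N/3$.

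If $z_i\ge0$ for a listed index, then $D(z;y)\le\PP(y_i\ge z_i)\le2/N$. Otherwise define $\tau_1,\dots,\tau_q$ by
\[
z_{i_p}/z_{i_{p-1}}=M^{(i_p-i_{p-1})\tau_p}.
\]
Let $F$ be the distribution function of $J$. The $q-1$ differences $F(\tau_{p+1})-F(\tau_p)$ have sum at most $1$, so one of them is at most $3/N$. For that $p$, put $(a,b,c):=(i_{p-1},i_p,i_{p+1})$ and
\[
H:=\Big\{x:\frac{x_a}{z_a}+\frac{x_c}{z_c}\le2\,\frac{x_b}{z_b}\Big\}.
\]
This half-space contains $z$. Outside $E_a\cup E_b\cup E_c$ the three ratios $y_i/z_i$ are positive, and
\[
\frac{y_a/z_a}{y_b/z_b}\ge\frac{M^{(b-a)(\tau_p-J)}}{B},\qquad
\frac{y_c/z_c}{y_b/z_b}\ge\frac{M^{(c-b)(J-\tau_{p+1})}}{B}.
\]
Since $\sqrt M/B\ge2$, the relation $y\in H$ then forces $\tau_p-\frac12<J<\tau_{p+1}+\frac12$. This event has probability at most $3/N+2/n$. Adding $\PP(E_a\cup E_b\cup E_c)\le6/N$ proves (iii).
\end{proof}

\begin{theorem}[Optimality of the factor $d$]\label{thm:sharp}
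Let $d\ge2$.
\begin{enumerate}
\item For each integer $r\ge1$ there are $r+d-1$ compact convex sets in $\R^d$ such that every $H_u$ meets at least $r$ of them, while for each choice of representatives some $H_u$ contains at most $\lceil r/d\rceil$.
\item Let $K$ be a compact convex set with at least two points, and let $N$ be the smaller of $d$ and the number of its extreme points. If the values of $Y$ are affine images of $K$, then $D(m;Y)\ge\oD(m;Y)/N$. For all $\alpha\in(0,1)$ and $\eps>0$ there is such a $Y$, with finitely many values, for which
\[
\oD(0;Y)\ge\alpha,\qquad D(0;Y)\le\alpha/N+\eps.
\]
\item For each $\eps>0$ there is a $Y$, whose values are finitely many affine images of a two-dimensional disc, with $\oD(0;Y)\ge1-\eps$ and $D(z;Y)\le10/d$ for all $z\in\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Apply Lemma~\ref{lem:stretch} to a disc, with $N=d$ and $n=r+d-1$. Each representative lies in at most one of $H_{e_1},\dots,H_{e_d}$. So one of these half-spaces contains at most $\lfloor n/d\rfloor=\lceil r/d\rceil$ representatives.

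\smallskip\noindent\emph{Part (ii).} For $N=d$, the lower bound is Theorem~\ref{thm:unrestricted}. For $N<d$, the set $Y$ is a polytope with at most $N$ vertices, and each half-space meeting it contains a vertex. Hence
\[
N\max_Yc_\nu\ge\nu\{u:Y\cap H_u\ne\emptyset\},
\]
and Proposition~\ref{prop:dual} gives the bound.

For the example, regard $\R^N$ as a coordinate subspace of $\R^d$. Take $n$ so large that $p:=\alpha n/(n-N+1)$ lies in $(0,\min\{1,\alpha+\eps\}]$. Let $Y$ equal each $K_j$ with probability $p/n$. Otherwise let it be a translate of $K_1$ inside the open negative orthant of $\R^N$. Lemma~\ref{lem:stretch}(ii) gives $\oD(0;Y)\ge\alpha$; directions orthogonal to $\R^N$ cause no difficulty, since there $Y\subset H_u$. Every selection satisfies $\sum_{i\le N}\PP(y_i\ge0)\le p$, so $D(0;Y)\le p/N$.

\smallskip\noindent\emph{Part (iii).} Take $Y=K_J$ for a disc $K$, with $N=d$ and $n\ge\max\{2d,d/\eps\}$.
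\end{proof}

We have $1/(2d)<1/(d+1)$ for $d\ge2$. By part (ii) and Rado's theorem, an attainable median of every projection therefore need not be a deepest point of any selection.

\begin{remark}[Sharpness under restrictions]\label{rem:restricted-sharp}
The term $\alpha/d$ in Theorem~\ref{thm:restricted} is optimal by the case $g=0$. For the other term, let $Y$ be a fixed regular simplex inscribed in $\Sph$, and let $g(x)=\|x\|^2-1$. The restricted selections are those with values in the vertex set. Thus $\oD(0;\cS)=1$ and $D(0;\cS)=1/(d+1)$.

The threshold $\alpha/d$ in Corollary~\ref{cor:mean} is optimal as well. Take the example of Theorem~\ref{thm:sharp}(ii) with $N=d$ at level $\alpha+\eps$, and replace it by a large ball on an independent event of probability $\eps$. Any selection can be changed on that event to have mean zero. Hence $0\in\overline\Theta_\alpha(0)$, while $D(0;Y)\le\alpha/d+3\eps$.
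\end{remark}

\subsection{Random cubes}

\begin{theorem}[The loss for random cubes]\label{thm:cubes}
For every $d\ge2$ there are random cubes $Y,Y'\subset\R^d$ with $\oD(0;Y)\ge\frac12$ and $\oD(0;Y')\ge\frac12$ such that
\[
D(0;Y)\le\frac{640}{d},\qquad \sup_{z\in\R^d}D(z;Y')\le\frac{100\log_2d}{d}.
\]
\end{theorem}

By Theorem~\ref{thm:unrestricted}, the first bound is optimal up to its constant. We build the cubes as lifts of zonotopes in a space of lower dimension. Every generator costs one coordinate, so the difficulty is to make many zonotopes share few generators.

\begin{lemma}[Lifting zonotopes to cubes]\label{lem:lift}
Let $a_1,\dots,a_n\in\R^k$ with $n+k\le d$, and let
\[
Z_\pi=c_\pi+\sum_{i\in I_\pi}[-a_i,a_i],\qquad I_\pi\subseteq\{1,\dots,n\},
\]
be indexed by a finite set $\Pi$. Suppose that for each $u\ne0$, at least half of the indices satisfy $h_{Z_\pi}(u)>0$. For every $\eps\in(0,\frac12)$ there are a random cube $Y\subset\R^d$ with $\oD(0;Y)\ge\frac12$, a linear surjection $A:\R^d\to\R^k$, and an event $E$ of probability $1-2\eps$, such that given $E$ we have $AY=Z_\pi$ with $\pi$ uniform on $\Pi$.
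\end{lemma}

\begin{proof}
Let $A$ have columns $a_1,\dots,a_n,e_1,\dots,e_k,0,\dots,0$. Let $Q_\pi$ be the box with side $[-1,1]$ in the coordinates of $I_\pi$, side $\{c_{\pi,i}\}$ in coordinate $n+i$ for $i\le k$, and side $\{0\}$ elsewhere. Then $AQ_\pi=Z_\pi$ and $h_{Q_\pi}(A^\top u)=h_{Z_\pi}(u)$.

Write $w'$ for the orthogonal projection of $w$ onto $\ker A$. The $\lceil|\Pi|/2\rceil$th largest of the numbers $h_{Q_\pi}(w)$ is continuous in $w\in\Sph$, and it is positive when $w'=0$. By compactness there is $\eta>0$ such that it is at least $\eta$ whenever $\|w'\|\le\eta$. Fix $R>\eta$ with $\|Q_\pi\|\le R$ for all $\pi$.

Let $\pi$ be uniform on $\Pi$, let $T$ be uniform on $[0,\Lambda]$, and let $\xi$ be standard Gaussian in $\ker A$, all independent. Put $Y_0:=Q_\pi+e^T\xi$. This is a random cube with $AY_0=Z_\pi$. For $w\in\Sph$ we have $h_{Y_0}(w)=h_{Q_\pi}(w)+X$, where $X:=e^T\ip{\xi}{w}$ is symmetric and independent of $\pi$. If $\|w'\|\le\eta$, then
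\[
\PP(h_{Y_0}(w)\ge0)\ge\tfrac12\PP(X\ge-\eta)+\tfrac12\PP(X\ge R)
=\tfrac12-\tfrac12\PP(\eta<X<R).
\]
Conditioning on $\xi$ shows that the last probability is at most $\log(R/\eta)/\Lambda$. If $\|w'\|>\eta$, then
\[
\PP(h_{Y_0}(w)\ge0)\ge\PP(X\ge R)\ge\tfrac12\PP(e^T\eta|\xi_0|\ge R),
\]
where $\xi_0$ is standard normal and independent of $T$. For large $\Lambda$, both bounds exceed $\frac12-\eps$ uniformly in $w$.

Let $Y=Y_0$ on an independent event $E$ of probability $1-2\eps$, and let $Y=\{0\}$ elsewhere. Then $\oD(0;Y)\ge(1-2\eps)(\frac12-\eps)+2\eps\ge\frac12$.
\end{proof}

The preimage under $A$ of a half-space is a half-space. So every selection $y$ of this cube satisfies
\begin{equation}\label{eq:lift}
D(z;y)\le2\eps+D_E(Az;Ay),\qquad z\in\R^d,
\end{equation}
where $D_E$ denotes depth under $\PP(\,\cdot\mid E)$.

Our zonotopes will be indexed by the paths of a forest, and paths through a common node will share that node's generators. Let $k=8^L$ with $L\ge1$, and for $0\le j\le L$ put
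\[
n_j:=8k/4^j,\qquad b_j:=k/8^j,\qquad t_j:=2^{4j+5}.
\]
Take $n_L$ complete $4$-ary trees of height $L$, with leaves at level $0$ and roots at level $L$. Level $j$ then has $n_j$ nodes. A \emph{path} joins a leaf to its root. Place $t_j$ distinct \emph{tokens} at each node of level $j$. Assign distinct primes $p_s$ to all tokens $s$, in such a way that tokens at lower levels receive larger primes.

\begin{lemma}[Few ties]\label{lem:ties}
The tokens can be given labels $i(s)\in\{1,\dots,k\}$ so that every root carries every label and the following holds. For each nonzero $v\in[0,\infty)^k$, on more than half of the paths, the largest of the scores $p_sv_{i(s)}$ is attained by exactly one token.
\end{lemma}

\begin{proof}
\emph{Step 1 (Labels).} Since $t_L\ge k$, each root can be given all labels. For $j<L$ we require:
\begin{equation}\label{eq:disperser}
\text{every set of $b_{j+1}$ labels is avoided by fewer than $b_j$ nodes of level $j$.}
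\end{equation}
Here a node avoids a set if none of its tokens has a label in it. Label the tokens of level $j$ independently and uniformly. The probability that \eqref{eq:disperser} fails is at most
\[
\binom{k}{b_{j+1}}\binom{n_j}{b_j}(1-8^{-j-1})^{t_jb_j}
\le\Big[(e\,8^{j+1})^{1/8}\cdot e\,2^{j+3}\cdot e^{-2^{j+2}}\Big]^{b_j}.
\]
The product of the first two factors in the bracket is less than $e^{j+4}\le e^{2^{j+2}}$. So the bound is less than $1$, and we fix a labelling that satisfies \eqref{eq:disperser} at every level $j<L$.

\smallskip\noindent\emph{Step 2 (Ties form a forest).} Fix $v$. The top score of each path is positive, because its root carries all labels. Call a path \emph{tied of type $j$} if its top score is attained by two distinct tokens, one at level $j$ and one at level at least $j$. Let $V_j$ be the set of nodes of level $j$ that lie on such a path.

For $x\in V_j$, all tied paths of type $j$ through $x$ have the same top score $\tau_x$, namely the largest score at $x$. Choose distinct tokens $s_x$ at $x$ and $s'_x$ at $x$ or at an ancestor, both with score $\tau_x$. Then
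\begin{equation}\label{eq:ratio}
v_{i(s_x)}/v_{i(s'_x)}=p_{s'_x}/p_{s_x}\neq1.
\end{equation}
Form a multigraph on the labels with one edge $\{i(s_x),i(s'_x)\}$ for each $x\in V_j$. Multiplying \eqref{eq:ratio} around a cycle would express $1$ as a product of ratios $(p_{s'_x}/p_{s_x})^{\pm1}$. Each prime $p_{s_x}$ would occur exactly once in that product, because no other node of level $j$ has $x$ as an ancestor. This is impossible, so the multigraph has no cycle. In particular, any $b\ge1$ of its edges involve more than $b$ labels.

\smallskip\noindent\emph{Step 3 (Counting tied paths).} By Step~2, $|V_0|<k=b_0$. So the proportion of tied paths of type $0$ is at most $b_0/n_0$.

Let $j\ge1$. If $|V_j|\le b_j$, the proportion of type $j$ is at most $b_j/n_j$. Otherwise let $W\subset V_j$ consist of $b_j$ nodes with the largest values of $\tau_x$. Let $S$ be the set of labels on their edges, so $|S|\ge b_j$. Consider a tied path of type $j$ through a node $x\notin W$. Its node at level $j-1$ must avoid $S$. Indeed, a token there with label in $S$ would have the same label as, and a larger prime than, a token of score $\tau_{x'}$ for some $x'\in W$. Its score would exceed $\tau_{x'}\ge\tau_x$, although $\tau_x$ is the top score of the path. By \eqref{eq:disperser}, such paths pass through fewer than $b_{j-1}$ nodes of level $j-1$.

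In either case the proportion of type $j$ is at most $b_j/n_j+b_{j-1}/n_{j-1}$. Since $b_j/n_j=2^{-j-3}$, the total proportion of tied paths is less than $2\sum_{j\ge0}2^{-j-3}=\frac12$.
\end{proof}

\begin{lemma}[Zonotopes with shared generators]\label{lem:zonotopes}
For $k=8^L$, $L\ge1$, there is a finite family of zonotopes $Z_\pi\subset\R^k$, using at most $79k$ generators in total, with two properties. Every point of every $Z_\pi$ has at most one nonnegative coordinate. For each $u\neq0$, at least half of the indices satisfy $h_{Z_\pi}(u)>0$.
\end{lemma}

\begin{proof}
\emph{Step 1 (Sign patterns).} A \emph{pattern} is a map $\sigma$ from the tokens to $\{-1,0,1\}$. We attach $4j+6$ patterns to each node $x$ of level $j$. Identify the tokens at $x$ with $\{-1,1\}^{4j+5}$, and take the $4j+5$ coordinate functions, extended by zero. The last pattern equals $1$ on the tokens at $x$, $-1$ on the tokens at its strict ancestors, and $0$ elsewhere. The total number of patterns is at most
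\[
8k\sum_{j\ge0}(4j+6)4^{-j}=\frac{704}{9}\,k<79k.
\]

Let $\Sigma_\pi$ be the set of patterns attached to the nodes of a path $\pi$. They vanish on the tokens off $\pi$. Any two tokens on $\pi$ receive opposite nonzero signs from one of them. For a token $s$ on $\pi$ and $\xi\in[-1,1]^{\Sigma_\pi}$, put
\[
\ell_{\pi,s}(\xi):=\frac12-\sum_{\sigma\in\Sigma_\pi}\big(|\sigma(s)|-\sigma(s)\xi_\sigma\big).
\]
Every term of the sum is nonnegative, and a pattern with opposite signs at $s$ and $s'$ contributes $2$ to the two sums together. Hence
\begin{equation}\label{eq:pair}
\ell_{\pi,s}+\ell_{\pi,s'}\le-1\qquad(s\neq s').
\end{equation}
Each $\ell_{\pi,s}$ takes the value $\frac12$, at $\xi_\sigma=\sigma(s)$. By \eqref{eq:pair}, each also takes a value at most $-\frac32$. Let $B$ bound $\sum_{s\text{ on }\pi}|\ell_{\pi,s}(\xi)|$ over all $\pi$ and $\xi$.

\smallskip\noindent\emph{Step 2 (Weights).} Use the labels of Lemma~\ref{lem:ties}. On each path, the ratio of the second largest score to the largest is a continuous function of $v\ne0$ and is invariant under scaling. For each $v$, it is less than $1$ on at least half of the paths. Apply compactness of the unit simplex to the $(n_0/2)$th smallest ratio. We obtain $\rho<1$ such that, for each $v$, the ratio is at most $\rho$ on at least half of the paths. Increase $\rho<1$ if necessary so that $p_{s'}/p_s\le\rho$ whenever $p_{s'}<p_s$.

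Choose an integer $q\ge1$ with $B\rho^q<\frac12$, and define
\[
Z_\pi:=\Big\{\sum_{s\text{ on }\pi}p_s^q\,\ell_{\pi,s}(\xi)\,e_{i(s)}:\ \xi\in[-1,1]^{\Sigma_\pi}\Big\}.
\]
The coefficient of $\xi_\sigma$ is $a_\sigma:=\sum_sp_s^q\,\sigma(s)\,e_{i(s)}$, which does not depend on $\pi$. So these sets are zonotopes with fewer than $79k$ generators in total.

\smallskip\noindent\emph{Step 3 (The two properties).} Suppose that coordinate $i$ of the point with parameter $\xi$ is nonnegative. Among the tokens on $\pi$ with label $i$, let $s$ have the largest prime. Then $\ell_{\pi,s}(\xi)\ge-B\rho^q>-\frac12$. By \eqref{eq:pair}, this cannot occur for two labels.

Given $u\ne0$, put $v_i:=|u_i|^{1/q}$. On at least half of the paths there is a token $s$ with $u_{i(s)}\neq0$ such that
\[
p_{s'}^q|u_{i(s')}|\le\rho^q\,p_s^q|u_{i(s)}|\qquad\text{for all other tokens $s'$ on the path.}
\]
Choose $\xi$ with $\sgn(u_{i(s)})\,\ell_{\pi,s}(\xi)\ge\frac12$. This gives $h_{Z_\pi}(u)\ge p_s^q|u_{i(s)}|(\frac12-B\rho^q)>0$.
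\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubes}]
For $d<640$, both bounds exceed $1$ and $Y=Y'=\{0\}$ will do. Let $d\ge640$.

Take the largest $k=8^L$ with $80k\le d$, so that $1/k<640/d$. Let $Y$ be the lift of the zonotopes of Lemma~\ref{lem:zonotopes}. For each selection $y$, the vector $Ay$ has at most one nonnegative coordinate on $E$. Thus \eqref{eq:lift} gives $D(0;Y)\le1/k+2\eps\le640/d$ for small $\eps$.

For $Y'$, take the largest $p$ with $(2p+1)2^p\le d$, and put $k=2^p$. Apply Lemma~\ref{lem:stretch} to $K=[-1,1]^p$ with $N=k$ and $n=2k$. This gives zonotopes with $2kp$ generators in total. By part (ii) of that lemma they satisfy the hypothesis of Lemma~\ref{lem:lift}. Let $Y'$ be their lift. Part (iii) and \eqref{eq:lift} give $D(z;Y')\le10/k+2\eps$ for every $z$. By maximality of $p$,
\[
\frac{10}{k}<\frac{20(2p+3)}{d}\le\frac{100\log_2d}{d},
\]
and we again take $\eps$ small.
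\end{proof}

\begin{remark}[Scope of the result for cubes]
We have not determined the best constant for cubes, the loss at levels above $\frac12$, or whether the logarithm in the second bound is needed. The constructions use sides of unequal length.
\end{remark}

\subsection{Extension to higher-dimensional projections}

Replacing lines by subspaces of dimension $o(d)$ does not make the loss bounded.

\begin{proposition}[Projections of dimension $k$]\label{prop:k}
Let $1\le k<d$ and $\eps>0$. There is a bounded random polytope $Y\subset\R^d$ with $D(0;Y)\le k/d$ such that, for every linear surjection $A:\R^d\to\R^k$,
\[
D(0;AY)\ge\PP(0\in AY)\ge1-\eps.
\]
\end{proposition}

\begin{proof}
Let $P$ be the set of $x\in[-k-1,1]^d$ for which any $k+1$ coordinates have sum at most $-1$. It contains every vector with $k$ coordinates in $[-1,1]$ and the others equal to $-k-1$. Put $Y:=WP$, where $W=\operatorname{diag}(e^{T_1},\dots,e^{T_d})$ and the $T_i$ are independent and uniform on $[0,\Lambda]$. Points of $Y$ have at most $k$ nonnegative coordinates, so $D(0;Y)\le k/d$.

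Fix $A$. The nonzero maximal minors of $AW$ have log-moduli $\log|\det A_S|+\sum_{i\in S}T_i$, where $|S|=k$. The difference of two of these has a density bounded by $1/\Lambda$. For $\Lambda$ large, independently of $A$, they therefore all differ by more than $2\log d$ with probability at least $1-\eps$.

On this event, let $S$ index the minor of largest modulus. By Cramer's rule, every other column of $AW$ is a combination of the columns in $S$, with coefficients at most $d^{-2}$ in absolute value. Set $x_i=-k-1$ for $i\notin S$, and solve $AWx=0$ for the remaining coordinates. They satisfy $|x_i|\le(d-k)(k+1)/d^2\le1$. Hence $x\in P$ and $0\in AY$.
\end{proof}

\end{document}
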